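# Between the Perceptron algorithm and Winnow: logarithmic versus polynomial mistake bounds for an arbitrary link function

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Perceptron algorithm and Winnow both obtain their weights by applying a nondecreasing function, the *link*, to the components of an initial vector plus a linear combination of past instances. We ask how many mistakes the link alone forces in learning monotone disjunctions of at most $k$ out of $N$ variables, when the initial vector, the coefficients and the thresholds are chosen optimally. For $k=1$ we prove a dichotomy over all links: the optimal mistake bound is either at most $\log_2N+1$ or at least $N^{\Omega(1)}$. For the link of the $p$-norm Perceptron algorithm we determine the optimal bound to within a constant factor, simultaneously for all $p\ge2$ and $k\le N^{1/2-\varepsilon}$. The customary choice $p\approx\log N$ gives $\Theta(k^2\log N)$, and Winnow's bound $O(k\log N)$ is reached only when $p=\Omega(k\log N)$. In the same range of $k$, every odd link started at zero, including that of Balanced Winnow, needs $\Omega(k^2\log N)$ mistakes. Finally, no additive algorithm improves on the Perceptron bound $O(kN)$ unless it retains $\Omega(N)$ vectors.

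*Keywords:* Linear threshold functions; Link functions; Quasi-additive algorithms; Relevant variables; Mistake bounds

## 1. Introduction

This paper concerns on-line prediction with linear classifiers when few of the input variables matter. The instances $x_t$ are in $\{0,1\}^N$, and they are labeled by a monotone disjunction of at most $k$ variables. Many algorithms for this problem use weight vectors of the form

$$w_t=f(z_t),\qquad z_t=z_1+\sum_{j=1}^{t-1}\alpha_{t,j}x_j,\tag{1}$$

where the *link* $f$ is a nondecreasing function applied to each component. The Perceptron algorithm has the link $f(s)=s$ and makes $O(kN)$ mistakes. Littlestone's Winnow [10] has the link $f(s)=e^s$ and makes $O(k\log N)$ mistakes.

Kivinen, Warmuth and Auer [6] showed that the first of these links is itself an obstacle. They call an algorithm *additive* if it has the form (1) with $f(s)=s$, and they prove that every additive algorithm can be forced to make $\Omega(N)$ mistakes, even for $k=1$. They also force $\Omega(kN)$ mistakes from the basic Perceptron algorithm, and they construct an additive algorithm that makes $O(N)$ mistakes by revising its old coefficients.

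We ask what happens for all the other links. Call an algorithm of the form (1) *$f$-additive*, and let $M_f(N,k)$ be the best mistake bound of such an algorithm. Which links are as good as the exponential, and which orders of growth occur between $\log N$ and $N$?

Some upper bounds are known. Grove, Littlestone and Schuurmans [5] analyzed *quasi-additive* algorithms, which combine a general link with the coefficients of the Perceptron algorithm. For the link $f_p(s)=\operatorname{sign}(s)|s|^{p-1}$ they obtain the $p$-norm Perceptron algorithm; see also Gentile [3]. On our problem its bound is $O(pk^{2-2/p}N^{2/p})$, which is logarithmic in $N$ when $p\approx\log N$.

The lower bound of [6] has been developed mainly in other directions, namely for kernels [2,14] and for rotation invariant algorithms [4,13]. Warmuth and Vishwanathan [14] observe that the exponential link escapes their rank argument. For noisy sparse regression, Zhang, Wainwright and Jordan [15] give lower bounds for least squares with coordinatewise regularizers. For nonlinear links with unrestricted coefficients, we know of no earlier mistake lower bound beyond those that hold for all algorithms.

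Our first result is that a large range of growth rates does not occur. For every link, either $M_f(N,1)\le\log_2N+1$ for all $N$, or $M_f(N,1)=\Omega(N^c)$ for some $c>0$. No link has the optimal bound $\log^2N$, for example. An elementary condition on $f$ decides between the two cases, and no continuity is assumed.

On the polynomial side we obtain tight bounds for smooth odd links that grow at least linearly. For the $p$-norm links our bounds are also uniform in $p$. If $k\le N^{1/2-\varepsilon}$, $p\ge2$ and $\ell=\ln(N/k)$, then

$$M_{f_p}(N,k)=\begin{cases}\Theta(\min\{N,\;pk^{2-2/p}N^{2/p}\})&\text{for }p\le\ell,\\ \Theta(k^2\ell^2/p)&\text{for }\ell\le p\le k\ell,\\ \Theta(k\ell)&\text{for }p\ge k\ell.\end{cases}\tag{2}$$

Thus for $p\le\ell$ no choice of coefficients improves on the $p$-norm Perceptron bound, except by capping it at $N$. At $p\approx\log N$ the link loses a factor $k$ to Winnow. The loss can be recovered with a much larger $p$, but only from a nonzero initial vector: with $z_1=0$, every odd link needs $\Omega(k^2\log N)$ mistakes.

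The same adversary explains the gap between $kN$ and $N$ found in [6]. An additive algorithm that retains at most $cN$ linear combinations of its instances can be forced to make $\Omega(kN)$ mistakes. Hence step size rules, momentum and replay from a buffer of $o(N)$ examples all fail to save the factor $k$.

Section 2 defines the algorithms and classifies the links. Section 3 contains the adversary strategy, and Section 4 proves the dichotomy. Matching upper bounds are given in Section 5, and (2) is proved in Section 6. Section 7 lists some open problems.

## 2. The prediction model and algorithms

### 2.1. The basic setting

We use the model of [6], with $N\ge2$ and $1\le k\le N$. At trial $t$ a deterministic learner fixes a weight vector $w_t\in\mathbb R^N$ and a threshold $\theta_t\in\mathbb R$. The adversary then presents $x_t\in\{0,1\}^N$. The learner predicts 1 if $w_t\cdot x_t\ge\theta_t$ and 0 otherwise, and it receives the outcome $y_t$. All outcomes must agree with one *target*, a monotone disjunction of at least one and at most $k$ of the variables $X_1,\dots,X_N$.

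We need two standard facts [6,10]. Every algorithm can be forced to make $k\lfloor\log_2(N/k)\rfloor$ mistakes. The *elimination algorithm*, which predicts with the disjunction of all variables that have not had value 1 in a negative instance, makes at most $N$ mistakes.

We write $\mathbf 1$ for the all-ones vector and $e_i$ for the $i$th unit vector.

### 2.2. Additive algorithms with a link

**Definition 1.** A *link* is a nondecreasing function $f:\mathbb R\to\mathbb R$. An algorithm is *$f$-additive* if its weight vectors satisfy (1) for a fixed $z_1\in\mathbb R^N$ and some real coefficients $\alpha_{t,j}$. It has *memory $m$* if it also maintains linear subspaces $V_t$ with

$$V_1=\{0\},\qquad V_{t+1}\subseteq V_t+\operatorname{span}\{x_t\},\qquad \dim V_t\le m,\qquad z_t\in z_1+V_t.$$

We denote by $M_f(N,k)$ the least worst-case number of mistakes of an $f$-additive algorithm, and by $M_f^m(N,k)$ the same quantity for algorithms with memory $m$.

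The algorithm may know $N$ and $k$. Its coefficients, thresholds and subspaces may depend on the whole history in any way. Thus memory limits only the vectors from which $z_t$ is built, and it differs from the bit complexity studied, for instance, in [11]. Any update of the form $z_{t+1}=z_t+\alpha_tx_t$ has memory 1. Momentum needs memory 2, and a buffer of $m$ stored instances needs memory $m+1$. Memory $N$ is no restriction.

Multiplying $f$ by a positive constant does not change $M_f$ or $M^m_f$, since the thresholds are free. Neither does replacing $f(s)$ by a *translate* $f(s+s_0)$, since $z_1$ is free.

### 2.3. Steep and tame links

A link is useful if it can make one value of $z_{t,i}$ outweigh a long interval of smaller values.

**Definition 2.** A link $f$ is *steep* if for every $C\ge1$ there are $a\in\mathbb R$ and $\delta>0$ such that $f(a)>C|f(s)|$ for all $s\in[a-C\delta,a-\delta]$.

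The opposite behavior is measured as follows.

**Definition 3.** A link $f$ is *centered* if $sf(s)\ge0$ for all $s$. For a centered link and $\lambda\ge1$, let $D(\lambda)$ be the least $D\ge1$ such that

$$f(\lambda|s|)\le D\,|f(s)|\quad\text{for all }s\ne0,$$

with $D(\lambda)=\infty$ if there is no such number. A centered link is *tame* if $D(2)<\infty$. For a tame link and $r\ge1$, let

$$\Lambda_f(r)=\sup\bigl(\{1\}\cup\{\lambda\ge1:\lambda D(\lambda)\le r\}\bigr).$$

The function $D$ is nondecreasing and satisfies $D(\lambda\mu)\le D(\lambda)D(\mu)$. For a tame link, with $\kappa=\log_2D(2)$, we therefore have $D(\lambda)\le D(2)\lambda^\kappa$ and

$$(r/D(2))^{1/(1+\kappa)}\le\Lambda_f(r)\le r.\tag{3}$$

The links $e^s$, $\sinh s$, $1/(1+e^{-s})$ and $\max\{s,0\}$ are steep. The links $s$, $\tanh s$ and $\max\{s,s/100\}$ are tame. So is $f_p$, for which $D(\lambda)=\lambda^{p-1}$ and $\Lambda_{f_p}(r)=r^{1/p}$.

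**Proposition 4.** *If a link $f$ is not steep, then either $f$ has a tame translate, or $M_f(N,1)=\infty$ for all large $N$.*

**Proof.** There is a $C\ge1$ such that for all $a$ and all $\delta>0$,

$$f(a)\le C\max\{|f(s)|:a-C\delta\le s\le a-\delta\}.\tag{4}$$

If $f\le0$ everywhere, then $w_t\cdot e_1\le w_t\cdot0$. If $f\ge0$ everywhere, then (4) gives $\sup f\le C\inf f$, so $w_t\cdot e_1\le w_t\cdot(\mathbf 1-e_1)$ when $N\ge C+1$. In both cases every hypothesis errs on some instance for the target $X_1$.

Otherwise $f$ takes both signs. Translate it so that $f(s)>0$ for $s>0$ and $f(s)\le0$ for $s<0$. Let $s>0$. Taking $a=s$ and $\delta=s/(2C)$ in (4) gives $f(s)\le Cf((1-1/(2C))s)$. By iteration, $f(2s)\le C'f(s/(2C))$ for a constant $C'$. In particular, $f(2s)\le C'f(s)$.

Now take $a=s/(2C)$ and $\delta=s/C$. The interval in (4) lies in $[-s,0)$, so $f(s/(2C))\le C|f(-s)|$. Hence $f(2s)\le CC'|f(-s)|$, and $D(2)<\infty$. □

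## 3. Lower bounds for $f$-additive algorithms

Our adversary maintains a linear function of the irrelevant variables that agrees, on everything the algorithm has retained, with the sum of the relevant variables. The coefficients of this function are small. Consequently the algorithm cannot make all the relevant components of $z_t$ large without making many irrelevant components fairly large too. For a tame link, these components together outweigh a relevant one, and a mistake follows.

After the mistake the adversary must repair its linear function so that it also fits the new instance. To make the repair cheap, it pads the instance with many irrelevant variables and applies a small multiplicative update to the coefficients. An entropy measures the accumulated cost.

Answering in a direction orthogonal to what the algorithm has seen is a classical device [6,12]. We find the direction by the vertex argument of Beck and Fiala [1]. As in the discrepancy algorithm of Levy, Ramadas and Rothvoss [7], we also take it orthogonal to the gradient of the potential.

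**Lemma 5.** *Let $f$ be a centered link with $D(1)<\infty$. Put $b=\lceil D(1)\rceil$, and assume $n=\lfloor(N-k)/(b+1)\rfloor\ge1$. Let $P\ge B\ge32$, $\lambda\ge1$ and $L>0$ be real numbers such that, with $h=e^{L+1}P/n$,*

$$(P+B)/\lambda<k-1/3\qquad\text{and}\qquad12hD(\lambda)\le1.\tag{5}$$

*Consider an $f$-additive algorithm, and assume that $P=k+B$ or that $z_1=0$. With a $k$-literal target, the adversary can force at least*

$$\min\{B/(5h),\;LPB/512\}$$

*mistakes. If the algorithm has memory $m\le B/(5h)$, the adversary can force at least $LPB/512$ mistakes.*

**Proof.** For an algorithm with unrestricted memory, let $V_t=\operatorname{span}\{x_1,\dots,x_{t-1}\}$. It suffices to force a mistake at each trial $t$ for as long as

$$t-1\le LPB/512\qquad\text{and}\qquad\dim V_t\le B/(5h).$$

Put $\nu=\lceil D(\lambda)\rceil$. By (5), $h\le1/12$ and $2h\nu\le1/3$.

Order the variables by increasing initial value $z_{1,i}$. The first $k$ form the set $K$ of relevant variables. The next $(b-1)n$ are called *copies*, the next $n$ form a set $I_-$, and the next $n$ form a set $I_+$. Any remaining variables are always 0. Assign $b-1$ copies to each $j\in I_-$. In every instance they get the same value as $j$. Hence their components in $z_t$ never exceed $z_{t,j}$.

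The adversary keeps positive *masses* $\rho_j$ for $j\in I=I_+\cup I_-$. We write $\rho(A)=\sum_{j\in A}\rho_j$. On $I_-$ the masses are always $B/n$. On $I_+$ they start at $\bar\rho=P/n$. Let $\sigma_j=1$ on $I_+$ and $\sigma_j=-1$ on $I_-$, and define

$$E(z)=\sum_{i\in K}z_i-\sum_{j\in I}\rho_j\sigma_jz_j,\qquad H=\sum_{j\in I_+}\varphi(\rho_j),$$

where $\varphi(r)=r\ln(r/\bar\rho)-r+\bar\rho\ge0$. We maintain the following conditions before trial $t$:

(i) $E(z_1)\le0$, and $E$ vanishes on $V_t$;

(ii) $\rho(I_+)=P$, and $0<\rho_j\le2h$ for all $j\in I$;

(iii) $H\le128(t-1)/B$.

For $t=1$ only $E(z_1)\le0$ needs checking, and this is trivial if $z_1=0$. If $P=k+B$, let $m_K\le m_-\le m_+$ be the averages of $z_1$ over $K$, $I_-$ and $I_+$. Then $E(z_1)=k(m_K-m_+)+B(m_--m_+)\le0$.

Now consider trial $t$, and write $z=z_t$ and $w=f(z)$.

*Step 1: a set of small mass outweighs a relevant variable.* Let $i\in K$ minimize $z_i$, and put $a=z_i$. For $j\in I$ let $W_j$ be the total weight of $j$ and its copies, if it has any, and let $g_j=\max\{0,\sigma_jW_j\}$.

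Suppose $\sigma_jz_j>0$. Then $g_j=f(z_j)$ if $j\in I_+$, and $g_j\ge b|f(z_j)|$ if $j\in I_-$. In both cases,

$$g_j\ge f(|z_j|)\qquad\text{and}\qquad\nu g_j\ge f(\lambda|z_j|).\tag{6}$$

Let $S\subseteq I$ consist of the $\nu$ indices with the largest positive $g_j$, or of all indices with positive $g_j$ if there are fewer than $\nu$. Then $\rho(S)\le1/3$. We claim that

$$\sum_{j\in S}g_j\ge f(a).\tag{7}$$

Suppose not. Then $f(a)>0$, so $a\ge0$. We have $g_j<f(a)$ for all $j\in I$, and $\nu g_j<f(a)$ for $j\in I\setminus S$. By (6) and monotonicity, $\sigma_jz_j\le a$ on $I$ and $\sigma_jz_j\le a/\lambda$ on $I\setminus S$. Condition (i) gives $E(z)\le0$, and hence

$$ka\le\sum_{j\in I}\rho_j\sigma_jz_j\le\frac a3+\frac{(P+B)a}{\lambda}.$$

For $a>0$ this contradicts (5). For $a=0$, every $j\in I_+$ has $f(z_j)\le g_j<f(0)$ and thus $z_j<0$. The middle sum is then negative, again a contradiction. This proves (7).

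*Step 2: the padding.* If $j\in I_+$ and $\rho_j>h$, then $\varphi(\rho_j)\ge L\rho_j$. Since $H\le LP/4$, such indices have total mass at most $P/4$. The other indices of $I_+\setminus S$ have total mass at least $3P/4-1/3\ge B/2$. Among them choose a set $J$ with

$$B/2-h\le\rho(J)\le B/2.$$

Consider the vectors $v\in[-1,1]^J$ that satisfy

$$\sum_{j\in J}\rho_jv_jc_j=0\tag{8}$$

for all $c\in V_t$, for $c=z_1$, for $c=\mathbf 1$, and for $c_j=\ln(\rho_j/\bar\rho)$. They form a nonempty polytope, cut from the cube by at most $\dim V_t+3$ equations. Let $v$ be a vertex. All but at most $\dim V_t+3$ of its components are $\pm1$, so

$$\sum_{j\in J}\rho_j|v_j|\ge B/2-(\dim V_t+4)h\ge B/2-B/5-1/3\ge B/4.$$

Let $Y=\{j\in J:v_j>0\}$. By (8) with $c=\mathbf 1$,

$$\sum_{j\in Y}\rho_jv_j\ge B/8.\tag{9}$$

Since $\rho(I_-\setminus S)\ge B-1/3\ge\rho(Y)$, we can choose $Y'\subseteq I_-\setminus S$ with $|\rho(Y)-\rho(Y')|\le h$.

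*Step 3: the mistake.* Let $x^+$ and $x^-$ be the indicator vectors of

$$\{i\}\cup(S\cap I_-)\cup Y\cup Y'\qquad\text{and}\qquad(S\cap I_+)\cup Y\cup Y',$$

respectively, with the appropriate copies added. The target has value 1 on $x^+$ and value 0 on $x^-$. By (7),

$$w\cdot x^--w\cdot x^+=\sum_{j\in S}g_j-f(a)\ge0.$$

Whatever the threshold, one of the two instances is misclassified, and the adversary presents it as $x_t$. In either case $|E(x_t)|\le1+1/3+h\le2$.

*Step 4: the repair.* Put $\eta=E(x_t)/\sum_{j\in Y}\rho_jv_j$. By (9), $|\eta|\le16/B\le1/2$. For $j\in J$, replace $\rho_j$ by $\rho_j(1+\eta v_j)$.

By (8), this does not change $E$ on $V_t$ or at $z_1$. The restriction of $x_t$ to $J$ is the indicator vector of $Y$, so the new value of $E(x_t)$ is 0. Thus $E$ now vanishes on $V_t+\operatorname{span}\{x_t\}$, which gives (i). Condition (ii) follows from (8) with $c=\mathbf 1$, since the old masses in $J$ were at most $h$.

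Finally, $\ln(1+\xi)\le\xi$ implies

$$\varphi(r(1+\xi))-\varphi(r)\le r\xi\ln(r/\bar\rho)+r\xi^2\qquad(\xi>-1).$$

When we sum this over $J$ with $r=\rho_j$ and $\xi=\eta v_j$, the linear terms cancel by (8). Hence $H$ grows by at most $\eta^2B/2\le128/B$, which gives (iii). □

The target in this proof depends only on $z_1$. The bounds therefore hold even if the algorithm is told the target after it has chosen its initial vector.

For an arbitrary initial vector we always use the parameters

$$B=k(\lambda-1)/4,\qquad P=k+B.\tag{10}$$

If $B\ge32$, then $k-(P+B)/\lambda=2Bk/(k+4B)>1/3$. Also $P\le k\lambda$. Hence Lemma 5 applies whenever

$$B\ge32\qquad\text{and}\qquad\lambda D(\lambda)\le\frac{n}{12e^{L+1}k}.\tag{11}$$

**Theorem 6.** *For every tame link $f$ there is a constant $c>0$ such that for all $N$ and $k$, with $\Lambda=\Lambda_f(N/k)$,*

$$M_f(N,k)\ge c\min\{N,k^2\Lambda^2\},\qquad M^m_f(N,k)\ge ck^2\Lambda^2\quad\text{for }m\le cN.$$

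**Proof.** First assume $N/k\ge r_0$, where $r_0$ is a large constant depending on $f$. Then $n\ge N/(2b+2)$. Take $L=1$ and $\lambda=\Lambda/(24e^2(b+1))$, and use (10). By (3) we may assume $\lambda\ge129$, so $B\ge32k$.

Since $\lambda<\Lambda$ and $D$ is nondecreasing, we have $D(\lambda)\le N/(k\Lambda)$. This gives (11). Now $LPB\ge B^2=\Omega(k^2\Lambda^2)$, and $P\le2B$ gives $B/(5h)\ge n/(10e^2)=\Omega(N)$. Both claims follow from Lemma 5.

If $N/k<r_0\le N$, apply the case just proved with $k'=\lfloor N/r_0\rfloor\le k$ literals. This suffices because $k'=\Omega(N)$, while $k\Lambda\le N$ by (3). If $N<r_0$, it suffices to force one mistake. □

For $z_1=0$, Lemma 5 also applies to links that are not tame.

**Theorem 7.** *Fix $0<\varepsilon\le1/2$, and let $k\le N^{1/2-\varepsilon}$. For every odd link $f$, every $f$-additive algorithm with $z_1=0$ can be forced to make $\Omega(k^2\log N)$ mistakes. The constant depends only on $\varepsilon$.*

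**Proof.** We may assume that $N$ is large. For $k<96$ the general lower bound of Section 2.1 suffices. Otherwise take $P=B=k/3$, $\lambda=1$ and $L=\varepsilon\ln N$. An odd link is centered and has $D(1)=1$, so $n\ge N/3$ and $h\le eN^{-1/2}$. Thus (5) holds. Finally, $LPB=\Omega(k^2\log N)$ and

$$B/(5h)=\Omega(N^{1-\varepsilon})=\Omega(k^2N^\varepsilon).\qquad\square$$

An example is Littlestone's Balanced Winnow [5,9] with equal initial weights and reciprocal promotion and demotion factors. Its effective weights are proportional to $e^{z_i}-e^{-z_i}$, with $z_1=0$. No choice of learning rates or thresholds gives it the mistake bound of Winnow.

## 4. Steep versus tame links

We can now prove the dichotomy. For a steep link we simulate the halving algorithm [10]. The freedom to revise old coefficients lets us hold all the consistent variables at the one point where the link is known to be large.

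**Theorem 8.** *Let $f$ be any link. If $f$ is steep, then for all $N$,*

$$\lfloor\log_2N\rfloor\le M_f(N,1)\le\lfloor\log_2N\rfloor+1.$$

*If $f$ is not steep, then $M_f(N,1)=\Omega(N^c)$ for some $c>0$.*

**Proof.** The second claim follows from Proposition 4, Theorem 6 and (3). The lower bound in the first claim holds for all algorithms.

Let $f$ be steep, and put $T=\lfloor\log_2N\rfloor+1\le N$. Take $a$ and $\delta$ from Definition 2 with $C=2N$, and let $z_1=(a-T\delta)\mathbf 1$. Until its first mistake, the algorithm uses a threshold so large that it always predicts 0.

Suppose it has made at most $T$ mistakes, of which $r\ge1$ were on positive instances. It gives each of those positive instances the coefficient $T\delta/r$, each misclassified negative instance the coefficient $-\delta$, and all other instances the coefficient 0.

Let $U$ be the set of variables that agreed with the outcome at every mistake so far. For $i\in U$ we have $z_{t,i}=a$. For $i\notin U$ we have $a-2T\delta\le z_{t,i}\le a-\delta$. The variables outside $U$ therefore have total absolute weight less than $f(a)/2$.

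With the threshold $f(a)|U|/2$, the prediction follows the majority of $U$ whenever there is a strict majority. Each further mistake thus removes at least half of $U$. The target variable stays in $U$, so at most $\lfloor\log_2N\rfloor$ mistakes follow the first one. □

For instance, the link $\max\{s,0\}$ allows $\log_2N+1$ mistakes. The link $\max\{s,s/100\}$ has $D(\lambda)=100\lambda$, so by Theorem 6 it forces $\Omega(N)$ mistakes.

## 5. Matching upper bounds

We next show that both bounds of Theorem 6 are tight for a broad class of links.

**Definition 9.** A link $f$ is *regular of degree $d$* if it is odd and continuous, is positive and continuously differentiable on $(0,\infty)$, and satisfies $1\le sf'(s)/f(s)\le d$ for $s>0$.

For $p\ge2$ the link $f_p$ is regular of degree $p-1$. A regular link is an increasing bijection of $\mathbb R$, and $f(s)/s$ is nondecreasing for $s>0$. Also $D(1)=1$ and $D(\lambda)\le D(\lambda\mu)\le\mu^dD(\lambda)$ for $\lambda,\mu\ge1$. Hence the link is tame, $D$ is continuous, and $\Lambda=\Lambda_f(r)$ satisfies $\Lambda D(\Lambda)=r$.

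Our algorithm is Li and Long's ROMMA [8], with the squared Euclidean norm replaced by the strictly convex and coercive potential

$$R(\omega)=\sum_{i=1}^N\int_0^{\omega_i}f^{-1}(s)\,ds$$

and with an optional constraint on the sum of the weights. Let $Q$ be either $\mathbb R^N$ or $\{\omega:\mathbf 1\cdot\omega\ge k\}$.

The algorithm keeps a vector $\omega_t$, starting from the minimizer $\omega_1$ of $R$ on $Q$. It predicts with threshold $1/2$ and any weight vector within $\ell_1$-distance $1/6$ of $\omega_t$. After a correct prediction, $\omega_{t+1}=\omega_t$. After a mistake, $\omega_{t+1}$ minimizes $R(\omega)$ over $\omega\in Q$ subject to $\nabla R(\omega_t)\cdot(\omega-\omega_t)\ge0$ and

$$\omega\cdot x_t\ge1\ \text{ if }y_t=1,\qquad\omega\cdot x_t\le0\ \text{ if }y_t=0.\tag{12}$$

The constraints are linear and $\nabla R=f^{-1}$. The optimality conditions therefore give

$$f^{-1}(\omega_{t+1})=\beta f^{-1}(\omega_t)+\alpha x_t+\mu\mathbf 1\tag{13}$$

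for some $\alpha\in\mathbb R$ and $\beta,\mu\ge0$, with $\mu=0$ if $Q=\mathbb R^N$.

**Lemma 10.** *Let $f$ be regular, and let $u\in Q$ satisfy (12) for all $t$. Assume that*

$$\sum_{i:\,x_i=1,\ \omega_i\ne0}f'(f^{-1}(\omega_i))\le\Gamma$$

*whenever $\omega\in Q$, $R(\omega)\le R(u)$, $x\in\{0,1\}^N$ and $0\le\omega\cdot x\le1$. Then the algorithm makes at most $18\Gamma(R(u)-R(\omega_1))$ mistakes.*

**Proof.** If $u$ is feasible for the problem defining $\omega_t$, then optimality gives $\nabla R(\omega_t)\cdot(u-\omega_t)\ge0$, so $u$ is feasible for the next problem. By induction, all the problems are feasible and $R(\omega_t)\le R(u)$ for all $t$.

Consider a mistake at trial $t$. Parameterize the segment from $\omega_t$ to $\omega_{t+1}$ as $\omega(\tau)=\omega_t+\tau\Delta$, where $\tau\ge0$ and $|\Delta\cdot x_t|=1$. The segment lies in $Q$, and $R\le R(u)$ on it. The function $\psi(\tau)=R(\omega(\tau))$ is convex and continuously differentiable, with $\psi'(0)\ge0$.

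Along the segment, $\omega(\tau)\cdot x_t$ passes through all of $[2/3,1]$ if $y_t=1$, and through all of $[0,1/3]$ if $y_t=0$. On the corresponding parameter interval of length $1/3$, the Cauchy–Schwarz inequality gives

$$\psi''(\tau)=\sum_{i:\,\Delta_i\ne0}\frac{\Delta_i^2}{f'(f^{-1}(\omega_i(\tau)))}\ge\frac{(\Delta\cdot x_t)^2}{\Gamma}=\frac1\Gamma,$$

except at the finitely many points where a moving component is zero. Hence $R(\omega_{t+1})-R(\omega_t)\ge1/(18\Gamma)$. □

**Theorem 11.** *Let $f$ be regular of degree $d$, and put $\Lambda=\Lambda_f(N/k)$. Some $f$-additive algorithm with memory 1 and $z_1=0$ makes at most $72dk^2\Lambda^2$ mistakes. Moreover, $M_f(N,k)\le2N$. Consequently, with constants depending only on $f$,*

$$M_f(N,k)=\Theta(\min\{N,k^2\Lambda^2\}),\qquad M^m_f(N,k)=\Theta(k^2\Lambda^2)\quad\text{for }1\le m\le cN.$$

**Proof.** Choose $s>0$ with $f(\Lambda s)\ge D(\Lambda)f(s)/2$, and scale $f$ so that $f(\Lambda s)=1$. Then $f(s)\le2/D(\Lambda)=2k\Lambda/N$. Take $Q=\mathbb R^N$ and predict with $\omega_t$ itself. By (13), this is an $f$-additive algorithm with memory 1 and $z_1=0$.

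Let $u$ be the indicator vector of the relevant variables, so that $R(u)\le k\Lambda s$. Suppose $R(\omega)\le R(u)$, and let $z=f^{-1}(\omega)$. Since $f^{-1}(r)/r$ is nonincreasing for $r>0$, we have $\sum_iz_i\omega_i\le2R(\omega)\le2k\Lambda s$. For $z_i\ne0$, considering separately $|z_i|\le s$ and $|z_i|>s$ gives

$$f'(z_i)\le d\,\frac{f(z_i)}{z_i}\le d\left(\frac{f(s)}s+\frac{z_i\omega_i}{s^2}\right).$$

We can therefore take $\Gamma=4dk\Lambda/s$, and Lemma 10 gives the first claim.

For the second claim we adapt the projection argument of [6, Section 4]. Let $\tilde w_t$ be the weight vector of the elimination algorithm. Use its threshold together with the vector $w_t$ that minimizes $R$ subject to $w_t\cdot x_j=\tilde w_t\cdot x_j$ for all $j<t$. Then $f^{-1}(w_t)$ is in the span of $x_1,\dots,x_{t-1}$. The two algorithms can disagree only when $x_t$ is outside this span, which happens at most $N$ times.

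The matching lower bounds are those of Theorem 6. □

The identity link has $\Lambda^2=N/k$, which gives the following strengthening of the Perceptron lower bound in [6].

**Corollary 12.** *There is an absolute constant $c>0$ such that for $1\le m\le cN$ and $1\le k\le N$, the optimal mistake bound of additive algorithms with memory $m$ is $\Theta(kN)$.*

Thus $cN$ retained vectors are worth no more than one, up to a constant factor, whereas $N$ vectors save the whole factor $k$.

## 6. The $p$-norm algorithms versus Winnow

The constants in Theorem 11 depend on the link, so the theorem does not settle the case where $p$ grows with $N$. Two further steps are needed. In the lower bound we let the entropy parameter $L$ grow. In the upper bound we use the constraint $\mathbf 1\cdot\omega\ge k$, which for large $p$ keeps the total negative weight small.

**Theorem 13.** *Fix $0<\varepsilon\le1/2$. For all real $p\ge2$ and all $k\le N^{1/2-\varepsilon}$,*

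$$M_{f_p}(N,k)=\Theta\Bigl(\min\Bigl\{N,\ k\ln\frac Nk+pk^2\bigl((N/k)^{1/p}-1\bigr)^2\Bigr\}\Bigr),$$

*with constants depending only on $\varepsilon$.*

**Proof.** Write $\ell=\ln(N/k)$ and $\gamma=e^{\ell/p}-1$. Then $\ln N\le2\ell$ and

$$\ell\le p\gamma\le(1+\gamma)\min\{p,\ell\}.\tag{14}$$

*Lower bound.* Every algorithm can be forced to make $\Omega(k\ell)$ mistakes, so it suffices to force $\Omega(\min\{N,pk^2\gamma^2\})$. We may assume that $N$ is large. In particular, $\ell\ge20$, and $n\ge N/3$ because $b=1$. Take

$$L=\frac\varepsilon2\min\{p,\ell\},\qquad\lambda=\exp\left(\frac{\ell-L-5}p\right),$$

and use (10). Since $\lambda D(\lambda)=\lambda^p$ and $36e<e^5$, the second condition in (11) holds.

The numbers $\xi=\ell/p$ and $\xi'=\ln\lambda$ satisfy $\xi/2\le\xi'\le\xi$ and $\xi-\xi'\le3$. As $(1-e^{-\xi})/\xi$ is decreasing in $\xi$,

$$\gamma\ge\lambda-1\ge\frac{\xi'}{\xi}\,e^{\xi'-\xi}\gamma\ge\frac{\gamma}{2e^3}.$$

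Thus $B=\Theta(k\gamma)$ and $P=\Theta(k(1+\gamma))$.

If $B<32$, then $k\gamma=O(1)$. By (14), $pk^2\gamma^2=O(k\ell)$, and we are done. Otherwise Lemma 5 applies, and (14) gives $LPB=\Omega(pk^2\gamma^2)$. It remains to estimate

$$\frac B{5h}=\frac{Bn}{5e^{L+1}P}.$$

If $p\le2/\varepsilon$, then $L\le1$, and $\gamma\ge1$ for large $N$. Hence $P=O(B)$ and $B/(5h)=\Omega(N)$. If $p>2/\varepsilon$, then $P^2\le k^2N^{2/p}\le N^{1-\varepsilon}$ and $Le^L\le e^{2L}\le N^\varepsilon$. Hence

$$\frac B{5h}=LPB\cdot\frac n{5eLe^LP^2}\ge\frac{LPB}{15e}.$$

In both cases Lemma 5 gives the required bound.

*Upper bound.* Theorem 11 gives the bounds $2N$ and $72pk^2(1+\gamma)^2$. These suffice for $p\le\ell$, since then $\gamma\ge1$.

Let $p>\ell$, and put $q=p/(p-1)$. Then $R(\omega)=\|\omega\|_q^q/q$ and $N^{q-1}\le e^4$. Take $Q=\{\omega:\mathbf 1\cdot\omega\ge k\}$, so that $\omega_1=(k/N)\mathbf 1$. If the target has $k'$ literals, let $u$ be $k/k'$ times their indicator vector. Then $u\in Q$, it satisfies (12), and $\|u\|_q\le k$. Therefore

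$$R(u)-R(\omega_1)\le k^q(1-N^{1-q})=O(k\ell/p).$$

Let $\omega$ and $x$ be as in Lemma 10. Hölder's inequality gives $\|\omega\|_1\le N^{1/p}\|\omega\|_q\le kN^{1/p}$, so

$$\sum_ix_i|\omega_i|\le\omega\cdot x+\|\omega\|_1-\mathbf 1\cdot\omega\le1+k(N^{1/p}-1)=O(1+k\ell/p).$$

For $\omega_i\ne0$ we also have

$$f_p'(f_p^{-1}(\omega_i))=(p-1)|\omega_i|^{2-q}\le pN^{q-1}(|\omega_i|+1/N).$$

We can thus take $\Gamma=O(p+k\ell)$. Lemma 10 bounds the number of mistakes by $O(k\ell+k^2\ell^2/p)$, which is $O(k\ell+pk^2\gamma^2)$ by (14).

Finally we put the algorithm in the form (1). By (13), $f_p^{-1}(\omega_t)=\mu_t\mathbf 1+v_t$, where $\mu_t\ge0$, $v_1=0$ and $v_{t+1}\in\operatorname{span}\{v_t,x_t\}$. Choose $\mu'_t>\mu_t$ so close to $\mu_t$ that $f_p(\mu_t'\mathbf 1+v_t)$ is within $\ell_1$-distance $1/6$ of $\omega_t$. By homogeneity, this vector with threshold $1/2$ defines the same classifier as $f_p(\mathbf 1+v_t/\mu'_t)$ with threshold $(\mu'_t)^{1-p}/2$. The resulting algorithm is $f_p$-additive, with $z_1=\mathbf 1$ and memory 1. □

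Formula (2) follows, since $\gamma=\Theta((N/k)^{1/p})$ for $p\le\ell$ and $\gamma=\Theta(\ell/p)$ for $p\ge\ell$. Note also that for $p=\max\{2,\ell\}$ the algorithm of Theorem 11 starts at zero and makes $O(k^2\log N)$ mistakes. Hence Theorem 7 is tight for the class of odd links.

## 7. Discussion and open problems

The linear lower bound for additive algorithms is one case of a general rule. A link that cannot amplify a bounded ratio of its arguments into an unbounded ratio of weights forces polynomially many mistakes. For regular links, the equation $\Lambda D(\Lambda)=N/k$ determines how many. A logarithmic dependence on $N$ is also not the whole advantage of Winnow, since the $p$-norm link with $p\approx\log N$ shares it and still loses a factor $k$.

The polynomial lower bound of Theorem 8 holds for every $k$, but its logarithmic upper bound does not extend to $k=2$. Consider the steep link with $f(s)=1$ for $s>0$ and $f(s)=0$ otherwise, and targets $X_1\vee X_j$. A hypothesis that is correct on $0$ and $e_1$ must be a disjunction. While at least two candidates for $j$ remain, the adversary can eliminate a candidate of weight 1 by a negative unit vector. If no candidate has weight 1, it presents all the candidates together as a positive instance. This forces $N-2$ mistakes. It remains open exactly which steep links allow $O(k\log N)$ mistakes for all $k$.

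For tame links that are not regular, we do not know whether Theorem 6 gives the right exponent. Staircase approximations of $s^3$ are a natural test case. We have also not determined the bound uniformly in $p$ when $k$ is near $\sqrt N$ or larger, although Theorem 11 covers all $k$ for each fixed $p$.

Our adversary, like that of [6], sees the hypothesis before it chooses the instance. It would be interesting to know the optimal bound for each link when the instances are drawn independently from a fixed distribution.

## References

[1] J. Beck and T. Fiala, "Integer-making" theorems, *Discrete Appl. Math.* 3 (1981) 1–8.

[2] M. Dereziński and M.K. Warmuth, The limits of squared Euclidean distance regularization, in: *Advances in Neural Information Processing Systems* 27 (2014) 2807–2815.

[3] C. Gentile, The robustness of the $p$-norm algorithms, *Machine Learning* 53 (2003) 265–299; preliminary version with N. Littlestone in: *Proceedings 12th Annual Conference on Computational Learning Theory* (1999) 1–11.

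[4] A. Ghosh, B. Yu, M.K. Warmuth and P. Bartlett, Hard labels sampled from sparse targets mislead rotation invariant algorithms, arXiv:2603.20967 (2026).

[5] A.J. Grove, N. Littlestone and D. Schuurmans, General convergence results for linear discriminant updates, *Machine Learning* 43 (2001) 173–210.

[6] J. Kivinen, M.K. Warmuth and P. Auer, The Perceptron algorithm versus Winnow: linear versus logarithmic mistake bounds when few input variables are relevant, *Artificial Intelligence* 97 (1997) 325–343.

[7] A. Levy, H. Ramadas and T. Rothvoss, Deterministic discrepancy minimization via the multiplicative weight update method, in: *Proceedings 19th Conference on Integer Programming and Combinatorial Optimization* (2017).

[8] Y. Li and P.M. Long, The relaxed online maximum margin algorithm, *Machine Learning* 46 (2002) 361–387.

[9] N. Littlestone, Mistake bounds and logarithmic linear-threshold learning algorithms, Ph.D. Thesis, University of California, Santa Cruz (1989).

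[10] N. Littlestone, Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm, *Machine Learning* 2 (1988) 285–318.

[11] A. Marsden, V. Sharan, A. Sidford and G. Valiant, Efficient convex optimization requires superlinear memory, arXiv:2203.15260 (2022).

[12] A.S. Nemirovsky and D.B. Yudin, *Problem Complexity and Method Efficiency in Optimization* (Wiley, New York, 1983).

[13] A.Y. Ng, Feature selection, $L_1$ vs. $L_2$ regularization, and rotational invariance, in: *Proceedings 21st International Conference on Machine Learning* (2004).

[14] M.K. Warmuth and S.V.N. Vishwanathan, Leaving the span, in: *Proceedings 18th Annual Conference on Learning Theory* (2005).

[15] Y. Zhang, M.J. Wainwright and M.I. Jordan, Optimal prediction for sparse linear models? Lower bounds for coordinate-separable M-estimators, arXiv:1503.03188 (2015).
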